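# The Max Player Is Heavy-Tailed Noise: Unbiased Outer Gradients in Structured Nonconvex Min-Max Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of stochastic min-max games assume unbiased gradients of the payoff. The function being minimized, however, is the outer objective or its Moreau envelope, and for that function the same gradients are biased. We ask whether the bias can be removed exactly at finite expected cost, and what this does to the tails of the noise. Suppose the payoff gradients have bounded $p$-th moments, $p\in(1,2]$. We prove that an unbiased outer gradient with bounded $r$-th moment exists if and only if $r<p$ in nonconvex-PL (NC-PL) games, and if and only if $r<2p/(p+1)$ in nonconvex-concave (NC-C) games. Under subgaussian noise the thresholds are $2$ and $4/3$, so infinite variance is unavoidable. A series test determines the attainable logarithmic corrections, and for concave and strongly concave max players we find the optimal cost up to a factor depending only on $p$. Inserting $4/3$ into the rate of heavy-tailed minimization gives exactly the $\varepsilon^{-6}$ complexity of NC-C games.

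**Keywords:** min-max games, heavy-tailed noise, unbiased estimation, oracle lower bounds

## 1. Introduction

Stochastic gradient descent-ascent (SGDA) on a game $f(x,y)$ is usually analyzed as inexact descent on $g(x)=\max_y f(x,y)$, or on its Moreau envelope $\Phi$. Ha (2026) follows this route to obtain high-probability guarantees in NC-PL and NC-C games. That analysis has two separate difficulties to overcome: the tails of the noise, and the bias caused by a max player who has not finished maximizing.

We ask whether the second difficulty is an instance of the first. *Can one turn an unbiased oracle for $\nabla f$ into an unbiased oracle for $\nabla g$ or $\nabla\Phi$, and how heavy must its tails be?* Such a conversion would reduce the game to smooth stochastic minimization, with no dual iterate to track.

**Contributions.** We determine the exchange rate between a max player and heavy tails.

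- We construct exactly unbiased outer oracles and prove that their tails are optimal among all randomized, adaptively stopped procedures (Theorems 4.3 and 5.3, Table 1). The hard NC-C games are bilinear.
- We run the exchange backwards. A mean observed with tail index $2p/(p+1)$ can be read off the Moreau gradient of a game observed with tail index $p$ (Proposition 5.5).
- Using only the outer oracle, we solve heavy-tailed NC-C games with $\tilde{\mathcal O}(\varepsilon^{-(4p-2)/(p-1)})$ expected queries (Corollary 5.6). Ha (2026) and Zhu et al. (2026) use $\mathcal O(\varepsilon^{-(6p-4)/(p-1)})$.

Table 1: Unbiased outer oracles of finite expected cost. Each condition is necessary and sufficient.

| Game | Payoff noise | Bounded $r$-th moment | Error at confidence $1-\delta$ |
|---|---|---|---|
| NC-PL | subgaussian | $r<2$ | $\delta^{-1/2}\log^\gamma(2/\delta)$, $\gamma>\frac12$ |
| NC-PL | $p$-th moment | $r<p$ | $\delta^{-1/p}\log^\gamma(2/\delta)$, $\gamma>\frac{p-1}{p}$ |
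| NC-C | subgaussian | $r<\frac43$ | $\delta^{-3/4}\log^\gamma(2/\delta)$, $\gamma>\frac14$ |
| NC-C | $p$-th moment | $r<\frac{2p}{p+1}$ | $\delta^{-\frac{p+1}{2p}}\log^\gamma(2/\delta)$, $\gamma>\frac{p-1}{2p}$ |

The main technical step is a multiscale change of measure. A two-point argument charges a procedure for one level of accuracy, which does not decide the critical case. We build a noise process that releases information in stages of doubling price, so that a single game charges the procedure for every level. Proofs are in Appendices A–C.

## 2. Related Work

**Structured nonconvex games** with a concave max player admit an $\mathcal O(\varepsilon^{-8})$ bound for SGDA under bounded variance (Lin et al., 2020). Proximal methods achieve the exponent $6$ (Rafique et al., 2022; Zhang et al., 2022), which Wu et al. (2026) show is optimal for zero-respecting algorithms. Ha (2026) and Zhu et al. (2026) treat heavy tails with and without clipping, respectively. For smooth minimization with $r$-th moments, clipped SGD has complexity exponent $(3r-2)/(r-1)$ (Nguyen et al., 2023).

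**Randomized debiasing** is due to McLeish (2011) and Rhee and Glynn (2015), and our upper bounds use their estimator. Blanchet and Glynn (2015) obtain finite variance for stochastic programs under additional regularity. Asi et al. (2021) estimate strongly convex minimizers and Moreau gradients with bias $\beta$, at variance and expected cost $\mathcal O(\log(1/\beta))$. Alacaoglu et al. (2024) use a related estimator in min-max problems. For Lipschitz nested expectations, Syed and Wang (2023) obtain unbiased estimators with moments of order below two. We prove that losses of this kind are necessary in games, and determine them exactly.

**Impossibility results** for locally unbiased estimation of nondifferentiable functionals appear in Hirano and Porter (2012). Nacu and Peres (2005) relate the running time of a Bernoulli factory, whose output is bounded, to the smoothness of its target. In our setting both the sample size and the output may be unbounded. Unbiased estimators then exist, and the question is their tail.

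## 3. Preliminaries

Logarithms are in base two. Constants $c,C>0$ depend only on $p$ and may change between lines.

### 3.1. Structured Nonconvex Games

**Assumption 3.1 (Smoothness)** *Each partial gradient of $f:\mathbb R^{d_x}\times\mathcal Y\to\mathbb R$ changes by at most $\ell(\|x-x'\|+\|y-y'\|)$ between $(x,y)$ and $(x',y')$.*

**Assumption 3.2 (NC-PL)** *We have $\mathcal Y=\mathbb R^{d_y}$, the maximum defining $g$ is attained, and $\|\nabla_yf(x,y)\|^2\ge2\mu\,(g(x)-f(x,y))$.*

**Assumption 3.3 (NC-C)** *The set $\mathcal Y$ is closed and convex with diameter at most $D$. Each $f(x,\cdot)$ is concave, and each $f(\cdot,y)$ is $L$-Lipschitz.*

Assumption 3.1 holds throughout. Assumption 3.3 is the class of Lin et al. (2020). Ha (2026) also requires $\nabla_yf$ to vanish at a maximizer, which we do not.

In NC-PL games, put $\kappa=\ell/\mu$. Then $g$ is differentiable, and by Ha (2026, Lemmas A.2 and A.3),
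$$\|\nabla g(x)-\nabla_xf(x,y)\|^2\le2\kappa\ell\,(g(x)-f(x,y)).\tag{1}$$
In NC-C games, put $\Phi(x)=\min_u\{g(u)+\ell\|u-x\|^2\}$, with minimizer $u^*$. Then $\Phi$ is $2\ell$-smooth and $\nabla\Phi(x)=2\ell(x-u^*)$ (Ha, 2026, Lemma 5.2).

### 3.2. Noise Models

A query at $(x,y)$ returns $G_x=\nabla_xf+\xi^x$ and $G_y=\nabla_yf+\xi^y$. As in Ha (2026), the noise is constrained only conditionally on the past. It may depend on the queries so far and on its own earlier randomness, but it does not see the caller's private coins.

**Assumption 3.4 (Unbiased noise)** *Given the past, each $\xi\in\{\xi^x,\xi^y\}$ has mean zero. In the heavy-tailed model, $\mathbb E\|\xi\|^p\le\sigma^p$. In the subgaussian model, $\mathbb E\exp(\|\xi\|^2/\sigma^2)\le e$.*

Here $\sigma>0$. Write $q=p/(p-1)$, and set $p=q=2$ in the subgaussian model. By Jensen's inequality, that model implies the moment bound with $p=2$. Theorems 4.3 and 5.3 hold in each model separately.

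### 3.3. Outer Oracles

The *target* $v$, the *critical index* $\alpha$, and its conjugate $Q=\alpha/(\alpha-1)$ are
$$\text{NC-PL: }\ v=\nabla g(x),\ \alpha=p,\ Q=q;\qquad \text{NC-C: }\ v=\nabla\Phi(x),\ \alpha=\tfrac{2p}{p+1},\ Q=2q.$$

**Definition 3.1 (Outer oracle)** *An outer oracle is a randomized procedure that receives the class parameters, $\mathcal Y$, and a pair $(x,y_0)$. It makes an almost surely finite number $N\ge1$ of adaptive queries and returns $Z$ with $\mathbb EZ=v$. This must hold for every dimension, game, input, and admissible noise. Its cost is the supremum of $\mathbb EN$ over these instances.*

In NC-PL games, inputs satisfy $g(x)-f(x,y_0)\le b_0$ for a class parameter $b_0>0$.

**Definition 3.2 (Tail profile)** *A gauge is a nondecreasing $h:[0,\infty)\to[1,\infty)$ such that $h(0)=1$ and $h(t)/(1+t)^3$ is nonincreasing. An outer oracle has profile $(\rho,h)$ if, on every instance and for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
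$$\|Z-v\|\le\rho\,\delta^{-1/\alpha}\,h\big(\log(1/\delta)\big)^{1/Q}.$$

Let $\mathcal N(\rho,h)$ be the infimum of the costs of such oracles, and define
$$H(h)=\sum_{j\ge0}\frac1{h(j)}.$$
Every gauge satisfies $h(t+s)\le(1+s)^3h(t)$ and $h(2t)\le8h(t)$.

## 4. Nonconvex–PL Games

The upper bound starts from biased estimators. To control the tails after debiasing, we need their errors in a moment above $\alpha$.

**Lemma 4.1 (Biased outer gradients in NC-PL)** *For all $\varepsilon$ below a threshold depending only on the class parameters, $C\kappa(\kappa\sigma/\varepsilon)^q$ queries give an estimator $V$ with $\|V-\nabla g(x)\|_{L^4}\le\varepsilon$. If $f(x,\cdot)$ is $\mu$-strongly concave, $C(\kappa\sigma/\varepsilon)^q$ queries suffice.*

The obstruction is a kink in the dependence of the best response on the payoff.

**Lemma 4.2 (Hard NC-PL games)** *Let $\kappa\ge3$. For $\theta\in\mathbb R$, the game on $\mathbb R\times\mathbb R^2$ given by*
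$$f_\theta(x,y)=\ell xy_2+\theta y_1-\tfrac\mu2\big(y_1^2+y_2^2+(y_1-y_2)_+^2\big)$$
*satisfies Assumption 3.1, is $\mu$-strongly concave in $y$, and has $\nabla g(0)=\kappa\theta_+/3$.*

**Theorem 4.3 (Optimal outer oracles in NC-PL)** *Let $\kappa\ge3$. There is $\rho_0>0$, depending only on the class parameters, such that the following hold for every gauge $h$.*

1. *If $H(h)=\infty$, then $\mathcal N(\rho,h)=\infty$ for every $\rho>0$.*
2. *If $H(h)<\infty$ and $\rho\le\rho_0$, then*
$$c\,(\kappa\sigma/\rho)^qH(h)\le\mathcal N(\rho,h)\le C\kappa\,(\kappa\sigma/\rho)^qH(h).$$
3. *For $r>1$, a finite-cost outer oracle with $\mathbb E\|Z-v\|^r$ bounded over the class exists if and only if $r<p$.*

*The same holds for $\mu$-strongly concave games, with $C$ in place of $C\kappa$.*

In the subgaussian model, the lower bound needs only i.i.d. two-valued noise. Since $\nabla g(0)/\ell$ is a coordinate of the minimizer of $-f_\theta(0,\cdot)$, it also applies to strongly convex minimization in the plane. In particular, the bias in Asi et al. (2021) cannot be made zero while the variance and expected cost both stay bounded.

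## 5. Nonconvex–Concave Games

### 5.1. The Critical Index

For the biased estimator, we run unclipped alternating SGDA on the proximal game. Let $U$ be the ball of radius $L/(2\ell)$ around $x$, let $u_1=x$, and let $\eta=\min\{1/(2\ell),D/(\sigma n^{1/p})\}$. For $t=1,\dots,n$, set
$$y_t=\Pi_{\mathcal Y}\big(y_{t-1}+\eta\,G_y(u_t,y_{t-1})\big),\qquad u_{t+1}=\Pi_U\Big(u_t-\frac{G_x(u_t,y_t)+2\ell(u_t-x)}{\ell t}\Big).$$

**Lemma 5.1 (Biased outer gradients in NC-C)** *Let $\bar u=\frac1n\sum_{t\le n}u_t$ and $V=2\ell(x-\bar u)$. For all $n$ above a threshold depending only on the class parameters, $\mathbb E\|V-\nabla\Phi(x)\|^2\le C\ell D\sigma\,n^{-1/q}$.*

The error is the square root of the usual mean-estimation error. The next lemma exhibits this square root in bilinear games.

**Lemma 5.2 (Hard NC-C games)** *Let $R=D/2$ and $\mathcal Y=\{y\ge0:\|y\|\le R\}$. Given finitely many $\theta_j>0$, put $a_j=\sqrt{\ell\theta_j/R}$, and suppose $\|a\|\le\min\{\ell,L/R\}$. Then $f_\theta(x,y)=\langle y,\theta-xa\rangle$, with $x\in\mathbb R$, is an NC-C game, and*
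$$\nabla\Phi(0)=0\ \text{ for }\theta\in\{0,-\theta_je_j\},\qquad\nabla\Phi(0)=-\sqrt{\ell R\theta_j}\ \text{ for }\theta=\theta_je_j.$$

**Theorem 5.3 (Optimal outer oracles in NC-C)** *There is $\rho_0>0$, depending only on the class parameters, such that the following hold for every gauge $h$.*

1. *If $H(h)=\infty$, then $\mathcal N(\rho,h)=\infty$ for every $\rho>0$.*
2. *If $H(h)<\infty$ and $\rho\le\rho_0$, then*
$$c\,(\ell D\sigma/\rho^2)^qH(h)\le\mathcal N(\rho,h)\le C\,(\ell D\sigma/\rho^2)^qH(h).$$
3. *For $r>1$, a finite-cost outer oracle with $\mathbb E\|Z-v\|^r$ bounded over the class exists if and only if $r<2p/(p+1)$.*

The lower bounds in both theorems hold even when $G_x$ is exact. The series $H(h)$ in Theorem 5.3 is obtained with growing dual dimension and history-dependent noise. The value of the index requires neither.

**Proposition 5.4 (The index under i.i.d. noise)** *For $r>2p/(p+1)$, the impossibility in part 3 holds already for $d_x=d_y=1$ and i.i.d. additive noise.*

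### 5.2. From Heavy Tails to Games and Back

A max player can also absorb heavy tails, at the same exchange rate.

**Proposition 5.5 (Heavy-tailed means as Moreau gradients)** *Let $W$ be a bounded random vector with $\mathbb E\|W\|^{2p/(p+1)}\le1$. There is a bilinear NC-C game with $(\ell,L,D)=(1,6,12)$ for which the blocks of $\nabla\Phi(0)$ sum to $-2\,\mathbb EW$. Each query can be answered from one sample of $W$, with $p$-th moment noise level $\sigma=2$.*

The bound on $W$ affects only the dimension of the game.

Finally, the exponent of heavy-tailed minimization at the critical index is
$$\frac{3\alpha-2}{\alpha-1}=2+2q=\frac{4p-2}{p-1}.$$
The outer oracle attains it up to logarithms.

**Corollary 5.6 (NC-C games by minimization)** *Let $\Phi(x_0)-\inf\Phi\le\Delta$ and let $\varepsilon$ be small. There is a method that accesses the game only through one fixed outer oracle and returns $\hat x$ with $\|\nabla\Phi(\hat x)\|\le\varepsilon$, with probability at least $1-\delta$. Its expected number of queries is*
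$$\tilde{\mathcal O}\Big(\Big(1+\frac{\ell\Delta}{\varepsilon^2}\Big)\Big(\frac{\ell D\sigma}{\varepsilon^2}\Big)^q\log\frac2\delta\Big).$$

Lemma 5.1 alone would also give this rate. The corollary shows that replacing the max player by noise preserves it. At $p=2$, the rate has the exponent $6$ of the lower bound of Wu et al. (2026).

## 6. Conclusion

A max player can be replaced by unbiased noise, with critical tail index $p$ under the PL condition and $2p/(p+1)$ under concavity. A single series determines which logarithmic corrections are attainable and what they cost. Two finer questions remain open. One is the factor $\kappa$ between our bounds for PL games that are not strongly concave. The other is whether the series test persists under i.i.d. noise outside the subgaussian NC-PL case.

## Appendix A. Preliminary Lemmas

### A.1. Elementary Tools

For $r\in(1,2]$, the map $a\mapsto\|a\|^{r-2}a$ is $(r-1)$-Hölder with constant $2^{2-r}$ (Rodomanov and Nesterov, 2020). Integration gives
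$$\|a+b\|^r\le\|a\|^r+r\|a\|^{r-2}\langle a,b\rangle+2\|b\|^r.\tag{2}$$
By induction, martingale differences with $\mathbb E\|\xi_t\|^r\le s^r$ satisfy
$$\mathbb E\Big\|\sum_{t\le n}\xi_t\Big\|\le2s\,n^{1/r}.\tag{3}$$
The following selection rule goes back to Nemirovski and Yudin (1983).

**Lemma A.1 (Central estimate)** *Let $V_1,\dots,V_{2k-1}$ satisfy $\mathbb E[\|V_i-v\|\mid V_1,\dots,V_{i-1}]\le\varepsilon$. Let $V$ be the member whose $k$-th smallest distance to the list, itself included, is least. Then $\mathbb P(\|V-v\|>3t)\le(4\varepsilon/t)^k$. For $k=5$, this gives $\|V-v\|_{L^4}\le C\varepsilon$.*

**Proof** Call $V_i$ good if $\|V_i-v\|\le t$. By conditional Markov inequalities and a union bound, $k$ members are bad with probability at most $4^k(\varepsilon/t)^k$. Otherwise $k$ members are good, so $V$ has $k$ members within distance $2t$. One of these is good. ∎

### A.2. Debiasing

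**Lemma A.2 (From accuracy to tails)** *Let $k=4$ in NC-PL and $k=2$ in NC-C, so that $k>\alpha$. Suppose that for each $\varepsilon\le\rho$, some estimator uses at most $B(\rho/\varepsilon)^Q$ queries and has $L^k$ error at most $\varepsilon$ under every admissible noise. If $H(h)<\infty$, there is an outer oracle with profile $(C\rho,h)$ and cost at most $BH(h)$.*

**Proof** Put $\varepsilon_j=\rho2^{-j/Q}$ and $\pi_j=2^{-j}/h(j)$. Let $V_0,V_1,\dots$ be the results of running the estimators for $\varepsilon_0,\varepsilon_1,\dots$ in this order. Privately draw $I$ with $\mathbb P(I\ge j)=\pi_j$, stop after $V_I$, and return
$$Z=V_0+\sum_{j\ge1}\frac{\mathbf 1\{I\ge j\}}{\pi_j}(V_j-V_{j-1}).$$
The index $I$ is independent of the infinite run, and $\sum_j\mathbb E\|V_j-V_{j-1}\|<\infty$. Hence $\mathbb EZ=\lim_j\mathbb EV_j=v$. The cost is at most $\sum_j\pi_jB2^j=BH(h)$.

Fix $\delta$, and let $m$ be the last index with $\pi_m>\delta/2$. Then $\mathbb P(I>m)\le\delta/2$ and $m\le1+\log(1/\delta)$. Let $Z'$ be the sum truncated at $j=m$. Since $\varepsilon_j=\rho(\pi_jh(j))^{1/Q}$ and $\pi_{j+1}\le\pi_j/2$,
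$$\|Z'-v\|_{L^k}\le C\sum_{j\le m}\varepsilon_j\pi_j^{1/k-1}=C\rho\sum_{j\le m}h(j)^{1/Q}\pi_j^{1/k-1/\alpha}\le C\rho\,h(m)^{1/Q}\delta^{1/k-1/\alpha}.$$
Apply Markov's inequality at level $\delta/2$, and use $h(m)\le8h(\log(1/\delta))$. ∎

### A.3. Multiscale Change of Measure

Define
$$\lambda=2^{-1/(4q)},\qquad\theta_j=\tfrac14(1-\lambda)\,\sigma\,2^{-j/q}.$$

**Lemma A.3 (One game pays for all scales)** *Let $d_{j_0},\dots,d_J$ be unit vectors, with $j_0\ge0$. Suppose the class contains $f_0$ and $f_j^\pm=f_0\pm\theta_j\langle d_j,y\rangle$ for $j_0\le j\le J$. Suppose that, at a common admissible input, the targets of $f_0$ and $f_j^-$ are zero and the target of $f_j^+$ has norm $A2^{-j/Q}$. Put $B=(A/\rho)^Q$ and $j_1=\max\{j_0,\lceil\log B\rceil\}$. Then every outer oracle with profile $(\rho,h)$ has cost at least*
$$c'B\sum_{k=0}^{J-j_1}\frac1{h(k)},$$
*where $c'>0$ depends only on $p$ and an upper bound on $2^{j_1}/B$.*

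**Proof** We may assume the cost is finite. In all these games, a query returns $G_x=\nabla_xf_0$ and $G_y=\nabla_yf_0+X$. The procedure therefore sees which game it faces only through the vectors $X$.

**Step 1: A staged noise process.** The process moves through stages $i=0,1,\dots$, with parameters
$$(\nu_i,M_i,K_i)=\begin{cases}(2^{-i},\ \tfrac\sigma22^{i/p},\ 1)&\text{in the heavy-tailed model},\\(1,\ \tfrac\sigma2,\ 2^i)&\text{in the subgaussian model}.\end{cases}$$
In both cases,
$$K_i/\nu_i=2^i,\qquad\nu_iM_i=\tfrac\sigma2\,2^{-i/q}\sqrt{K_i}.$$

In stage $i$, a query is *active* with probability $\nu_i$, and otherwise $X=0$. An active query draws a label $l\ge i$ with probability $(1-\lambda)\lambda^{l-i}$, draws a sign $\chi$, and sets $X=M_i\chi d_l$. For labels outside $[j_0,J]$, take $d_l=d_{j_0}$.

Within the current stage, let $n$ count the active queries, and let $S_l$ be the sum of the signs with label $l$. The stage ends as soon as $n+\sum_lS_l^2\ge K_i$. (In the heavy-tailed model, the stage number is the counter of Morris (1978).)

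Under the law $\mathbb P_0$, used for $f_0$, all signs are fair. Under the law $\mathbb P_j^\pm$, used for $f_j^\pm$, a sign with label $j$ in a stage $i\le j$ has mean $\pm a_{ij}$, where
$$a_{ij}=\frac{\theta_j}{\nu_iM_i(1-\lambda)\lambda^{j-i}}=\frac{\lambda^{3(j-i)}}{2\sqrt{K_i}}\le\frac12.$$
All other signs are fair. Once stage $j$ has ended, $X=\pm\theta_jd_j$ exactly.

The conditional mean of $X$ is thus $0$ under $\mathbb P_0$ and $\pm\theta_jd_j$ under $\mathbb P_j^\pm$. We have $\mathbb E\|X\|^p\le(\sigma/2)^p$ in the first model and $\|X\|\le\sigma/2$ in the second. Since $\theta_j\le\sigma/2$, Assumption 3.4 holds.

**Step 2: Stages are expensive.** Let $I$ be the number of stages completed when the procedure stops, and put $w_i=\mathbb P_0(I\ge i)$. After $t$ queries, let $\Psi_t\ge0$ be the sum of $(n+\sum_lS_l^2)/\nu_i$ over all stages so far, including the current one.

Under $\mathbb P_0$, an active query raises each of $n$ and $\sum_lS_l^2$ by one in conditional expectation. Hence $\Psi_t-2t$ is a martingale. Optional stopping and Fatou's lemma give $\mathbb E_0\Psi_N\le2\mathbb E_0N$. A completed stage $i$ contributes at least $2^i$, so $\Psi_N\ge2^I-1$. Therefore
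$$\sum_{i\ge0}2^iw_i=\mathbb E_0[2^{I+1}-1]\le5\,\mathbb E_0N.\tag{4}$$

**Step 3: Early stages reveal little.** Fix $j\in[j_1,J]$. Let $\Lambda^\pm$ be the likelihood ratio of $\mathbb P_j^\pm$ to $\mathbb P_0$ on the full history, including activity indicators, labels, and private coins. Through the end of stage $j$, it is the product of $1\pm a_{ij}\chi$ over the signs with label $j$.

Throughout stage $i$, we have $n\le K_i$ and $|S_j|\le2\sqrt{K_i}$. Also, $|\ln(1+z)-z|\le z^2$ for $|z|\le1/2$. So stage $i$ adds to $\ln\Lambda^\pm$ the term $\pm a_{ij}S_j$, of size at most $\lambda^{3(j-i)}$, and a remainder of size at most $\lambda^{6(j-i)}$.

Sum these geometric series. On a history whose queries all lie in stages at most $i\le j$,
$$\ln\Lambda^\pm=\pm E+E^\pm,\qquad|E|\le C\lambda^{3(j-i)},\qquad|E^\pm|\le C\lambda^{6(j-i)}.$$
The first-order terms cancel on averaging, which gives
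$$\Lambda^\pm\le C,\qquad\big|\tfrac12(\Lambda^++\Lambda^-)-1\big|\le C\lambda^{6(j-i)}.\tag{5}$$
Applying the first bound at the moment stage $j$ ends, we obtain
$$\mathbb P_j^\pm(I>j)\le Cw_{j+1}.\tag{6}$$

**Step 4: Unbiasedness at scale $j$.** Put $\psi(w)=w\,h(\log(1/w))$ and $\psi(0)=0$. The gauge properties give $\psi(w)\le CK\psi(w')$ whenever $w\le Kw'$ and $K\ge1$. Integrating the profile over $\delta\in(0,\mathbb P(\mathcal E))$ shows that, on any instance and for any event $\mathcal E$,
$$\mathbb E[\|Z-v\|;\mathcal E]\le C\rho\,\psi(\mathbb P(\mathcal E))^{1/Q}.$$
Since $2^j\ge B$, the targets of $f_0$ and $f_j^\pm$ have norm at most $\rho$. The same bound therefore holds for $\mathbb E[\|Z\|;\mathcal E]$ in these three games.

By unbiasedness, the vector $\frac12(\mathbb E_j^+Z+\mathbb E_j^-Z)-\mathbb E_0Z$ has norm $\frac12A2^{-j/Q}$. Split it over the events $\{I=i\}$ for $i\le j$, and $\{I>j\}$. Using (5) on the former and (6) on the latter,
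$$A2^{-j/Q}\le C\rho\sum_{i\le j+1}\lambda^{6(j-i)}\psi(w_i)^{1/Q}.$$
Because $2^{1/Q}\le\lambda^{-4}$, this implies
$$B^{1/Q}\le C\sum_{i\le j+1}\lambda^{2(j-i)}\big(2^i\psi(w_i)\big)^{1/Q}.$$
The weights have a bounded sum, so Jensen's inequality yields
$$B\le C\sum_{i\le j+1}\lambda^{2(j-i)}\,2^i\psi(w_i).\tag{7}$$

**Step 5: Sum over scales.** Write $j=j_1+k$, and let $\bar w=2^{-2k-s}$ for some $s\ge0$. Treating $w\ge\bar w$ and $w<\bar w$ separately gives
$$\psi(w)\le8(1+s)^3h(k)\,w+C\psi(\bar w).$$
The second term contributes to (7) at most
$$C2^j\psi(\bar w)\le C2^{j_1-k-s}(1+2k)^3(1+s)^3\le C2^{j_1-s}(1+s)^3.$$
Choose $s$ so that this is at most $B/2$. The choice depends only on $p$ and the bound on $2^{j_1}/B$. Then
$$\frac B{h(k)}\le C(1+s)^3\sum_{i\le j+1}\lambda^{2(j-i)}\,2^iw_i.$$
Sum over $k=0,\dots,J-j_1$, exchange the two sums, and apply (4). ∎

## Appendix B. Proofs for Nonconvex–PL Games

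### B.1. Lemma 4.1

**Proof** Let $\omega=1+1/(2\kappa)$. At iteration $k$, form nine means of $\lceil\omega^k\rceil$ values of $G_y(x,y_k)$. Let $\hat G_k$ be their central estimate, and set $y_{k+1}=y_k+\hat G_k/\ell$. By (3) and Lemma A.1, the error $e_k=\hat G_k-\nabla_yf(x,y_k)$ satisfies $\|e_k\|_{L^4}\le C\sigma\omega^{-k/q}$.

For $\beta_k=g(x)-f(x,y_k)$, smoothness and the PL inequality give
$$\beta_{k+1}\le\beta_k-\frac{\|\nabla_yf(x,y_k)\|^2}{2\ell}+\frac{\|e_k\|^2}{2\ell}\le\Big(1-\frac1\kappa\Big)\beta_k+\frac{\|e_k\|^2}{2\ell}.$$
We have $1-1/\kappa\le\omega^{-2}$ and $(1-1/\kappa)\omega^{2/q}\le1-1/(2\kappa)$. With $m=\omega^K$, Minkowski's inequality therefore gives
$$\|\beta_K\|_{L^2}\le b_0m^{-2}+C\kappa\sigma^2m^{-2/q}/\ell.$$
Let $V$ be the central estimate of nine means of $\lceil m\rceil$ values of $G_x(x,y_K)$. By (1),
$$\|V-\nabla g(x)\|_{L^4}\le\sqrt{2\kappa\ell b_0}/m+C\kappa\sigma m^{-1/q}.$$
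The number of queries is at most $C\kappa m$, and the second term dominates for large $m$. This proves the first claim.

In the strongly concave case, use $y_{t+1}=y_t+G_y(x,y_t)/(\mu(t+\kappa))$, with a $p$-th moment recursion in the spirit of Wang et al. (2021). The noiseless step contracts the distance to the maximizer $y^*$ by the factor $(t+\kappa-1)/(t+\kappa)$. By (2),
$$(t+\kappa)^p\,\mathbb E\|y_{t+1}-y^*\|^p\le(t+\kappa-1)^p\,\mathbb E\|y_t-y^*\|^p+2(\sigma/\mu)^p.$$
Telescoping gives
$$\mathbb E\|y_n-y^*\|\le\frac{\kappa\sqrt{2b_0/\mu}}n+\frac{2\sigma}{\mu}\,n^{-1/q}.$$
For large $n$, the mean of $n$ values of $G_x(x,y_n)$ thus estimates $\nabla g(x)$ with expected error at most $C\kappa\sigma n^{-1/q}$. Repeat the whole run nine times and apply Lemma A.1. ∎

### B.2. Lemma 4.2

**Proof** In $y$, the function $-f_\theta$ is $\mu$-strongly convex and $3\mu$-smooth, and $3\mu\le\ell$. The coupling term has norm $\ell$. At $x=0$, the maximizer is $(\theta/\mu,0)$ for $\theta\le0$, and $(2\theta/(3\mu),\theta/(3\mu))$ for $\theta>0$. Finally, $\nabla g(0)=\ell y_2^*$. ∎

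### B.3. Theorem 4.3

**Proof** The upper bounds follow from Lemmas 4.1 and A.2, applied at scale $\rho/C$.

For the lower bounds, apply Lemma A.3 to the games of Lemma 4.2. Take input $(x,y_0)=(0,0)$, all $d_j=e_1$, and $A=(1-\lambda)\kappa\sigma/12$. Choose $j_0$ so that $\theta_{j_0}^2/(2\mu)\le b_0$, which makes the input admissible, and let $J\to\infty$. The cost is then at least $c'(A/\rho)^qH(h)$, which proves part 1. For small $\rho$, we have $B\ge2^{j_0}$ and hence $2^{j_1}/B\le2$. Then $c'$ depends only on $p$, which proves part 2.

In the subgaussian model, the proof of Lemma A.3 permits any admissible noise after stage $j$. We may therefore keep $X\in\{\pm\frac\sigma2e_1\}$ with the required conditional mean at all times. This sequence is i.i.d., as claimed after the theorem.

For part 3, take $h(t)=(1+t)^2$, so that $H(h)<\infty$. Integrating the profile bounds every moment of order $r<\alpha$. Conversely, a bounded moment of order $r\ge\alpha$ gives a profile with $h\equiv1$ by Markov's inequality, and part 1 excludes this. ∎

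## Appendix C. Proofs for Nonconvex–Concave Games

### C.1. Lemma 5.1

**Proof** Let $F(u,y)=f(u,y)+\ell\|u-x\|^2$. It is $\ell$-strongly convex in $u$, and $\|\nabla_uF\|\le2L$ on $U$. Since $g$ is $L$-Lipschitz, $u^*\in U$.

We control unclipped steps through the size of the domain, as in Liu (2025). If $\|z\|\le M$ and $\gamma>0$, then
$$\langle\xi,z\rangle-\frac{\|z\|^2}{4\gamma}\le\min\{\gamma\|\xi\|^2,M\|\xi\|\}\le\gamma^{p-1}M^{2-p}\|\xi\|^p.\tag{8}$$

**Step 1: The max player.** Concavity, smoothness, the projection inequality, and $\eta\le1/(2\ell)$ give, for every $y\in\mathcal Y$,
$$F(u_t,y)-F(u_t,y_t)\le\frac{\|y_{t-1}-y\|^2-\|y_t-y\|^2}{2\eta}-\frac{\|y_t-y_{t-1}\|^2}{4\eta}+\langle\xi_t^y,y_t-y\rangle.$$
Write $y_t-y=(y_t-y_{t-1})+(y_{t-1}-y_0)+(y_0-y)$. The first part is handled by (8). The second contributes a term of mean zero. The third sums to at most $D\|\sum_t\xi_t^y\|$, uniformly in $y$. By (3) and the choice of $\eta$,
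$$\mathbb E\sup_y\sum_t\big[F(u_t,y)-F(u_t,y_t)\big]\le\ell D^2+4D\sigma n^{1/p}.\tag{9}$$

**Step 2: The min player.** Strong convexity, the projection inequality, and (8) with $\gamma=1/(\ell t)$ and $M=L/\ell$ give
$$\begin{aligned}F(u_t,y_t)-F(u^*,y_t)\le{}&\frac{\ell(t-1)}2\|u_t-u^*\|^2-\frac{\ell t}2\|u_{t+1}-u^*\|^2\\&+\frac{4L^2}{\ell t}+\frac{L^{2-p}\|\xi_t^x\|^p}{\ell t^{p-1}}-\langle\xi_t^x,u_t-u^*\rangle.\end{aligned}$$
Summing and taking expectations,
$$\mathbb E\sum_t\big[F(u_t,y_t)-F(u^*,y_t)\big]\le\frac{1+\ln n}\ell\big(4L^2+L^{2-p}\sigma^pn^{2-p}\big).\tag{10}$$

**Step 3: Combine.** The function $\max_yF(\cdot,y)$ is $\ell$-strongly convex with minimizer $u^*$. Together with convexity of each $F(\cdot,y)$, this gives
$$\frac\ell2\|\bar u-u^*\|^2\le\frac1n\sup_y\sum_t\big[F(u_t,y)-F(u^*,y_t)\big].$$
Add (9) and (10). Since $2-p<1/p$, the term $4D\sigma n^{1/p}$ dominates for large $n$. Conclude using $V-\nabla\Phi(x)=2\ell(u^*-\bar u)$. ∎

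### C.2. Lemma 5.2

**Proof** The smoothness constant is $\|a\|$, and the Lipschitz constant in $x$ is at most $R\|a\|$.

The outer function $g(u)=R\|(\theta-ua)_+\|$ is nonincreasing, so the proximal point of $0$ lies in $[0,\infty)$. On that half-line, $g=0$ if $\theta\le0$, and the proximal point is then $0$.

If $\theta=\theta_je_j$, then $g(u)=R(\theta_j-a_ju)_+$ on the half-line. The function $g(u)+\ell u^2$ is minimized at $u^*=Ra_j/(2\ell)$, because $a_ju^*=\theta_j/2<\theta_j$. Hence $\nabla\Phi(0)=-Ra_j=-\sqrt{\ell R\theta_j}$. ∎

### C.3. Theorem 5.3

**Proof** By Lemma 5.1, $L^2$ error $\varepsilon$ costs $C(\ell D\sigma/\varepsilon^2)^q$ queries for small $\varepsilon$. Lemma A.2 then gives the upper bound.

For the lower bound, use Lemma 5.2 with coordinates $j_0,\dots,J$ and the numbers $\theta_j$ of Appendix A.3. These are summable, so one choice of $j_0$, depending only on the class parameters, ensures $\|a\|\le\min\{\ell,L/R\}$ for all $J$. Lemma A.3 applies at input $(0,0)$, with $d_j=e_j$, $Q=2q$, and $A^2=(1-\lambda)\ell D\sigma/8$. The cost is a supremum over dimensions, so we may let $J\to\infty$. Parts 1–3 now follow as in Appendix B.3. ∎

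### C.4. Proposition 5.4

**Proof** We may assume $r\le2$. Use Lemma 5.2 with a single small number $\vartheta$, and compare $\theta=0$ with $\theta=\vartheta$. The two targets differ by $\varepsilon=\sqrt{\ell R\vartheta}$. Let $G_x$ be exact, and let $G_y=X-ax$, where the $X$ are i.i.d. with mean $\theta$.

- In the subgaussian model, take $X=\pm\sigma/2$. One query then has Kullback–Leibler divergence $\mathcal O(\vartheta^2/\sigma^2)$.
- In the heavy-tailed model, take $X=0$ when $\theta=0$. When $\theta=\vartheta$, take $X=\frac\sigma2\pi^{-1/p}$ with probability $\pi=(2\vartheta/\sigma)^q$, and $X=0$ otherwise.

In either case, a test with both error probabilities at most $1/4$ needs $\Omega(\vartheta^{-q})=\Omega(\varepsilon^{-2q})$ queries.

Suppose the outer oracle existed. By (3), averaging $\mathcal O(\varepsilon^{-r/(r-1)})$ calls gives a test with errors at most $1/8$. Stopping it at eight times its cost bound adds at most $1/8$ to each error. Letting $\varepsilon\to0$ gives $r/(r-1)\ge2q$, that is, $r\le2p/(p+1)$. ∎

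### C.5. Proposition 5.5

**Proof** Let $\alpha=2p/(p+1)$, so that $(2-\alpha)p=\alpha$. Define the events
$$\mathcal E_0=\{\|W\|\le1\},\qquad\mathcal E_j=\{2^{j-1}<\|W\|\le2^j\}\quad(j\ge1).$$
Finitely many of them cover the range of $W$. For these, put $m_j=\mathbb E[W;\mathcal E_j]$ and $s_j=2^{-j(\alpha-1)}$, and define
$$f(x,y)=\sum_js_j\langle y_j,m_j-x_j\rangle,\qquad\mathcal Y=\{\|y\|\le6\}.$$
Since $s_j\le1$, the game has the stated constants.

Answer a query with $G_x=(-s_jy_j)_j$ and $G_y=(s_j(W\mathbf 1_{\mathcal E_j}-x_j))_j$. The random part of $G_y$ has norm at most $\|W\|^{2-\alpha}$, so its $L^p$ norm is at most $1$. Centering gives $\sigma=2$.

Let $y_j^*=2m_j/s_j$. For $j\ge1$, we have $\|W\|/s_j\le2\|W\|^\alpha$ on $\mathcal E_j$. Hence $\|y^*\|\le\sum_j\|y_j^*\|\le6$. Every $y\in\mathcal Y$ maximizes $f(m,\cdot)$, so $\nabla_xf(m,y^*)=-2m$ is a subgradient of the convex function $g$ at $m$. Thus $m$ is the proximal point of $0$, and $\nabla\Phi(0)=-2m$. Its blocks sum to $-2\,\mathbb EW$. ∎

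### C.6. Corollary 5.6

**Proof** Use the oracle of Theorem 5.3 with $h(t)=(1+t)^2$ and $\rho=\rho_0$. Its guarantees hold under every admissible noise, so they also hold conditionally on earlier calls.

For large $m$, define $r\in(1,\alpha)$ by $1/r=1/\alpha+1/\log m$. Since $2r/Q\le1$, integrating the profile gives
$$\mathbb E\|Z-v\|^r\le\rho^r\int_0^1\delta^{-r/\alpha}\big(1+\log(1/\delta)\big)\,d\delta\le C\rho^r\log^2m.$$
By (3), the mean of $m$ calls has expected error at most $C\rho\,m^{-1/Q}\log^2m$. This is at most $\varepsilon/96$ for some $m=\tilde{\mathcal O}((\rho/\varepsilon)^{2q})$.

Let $T=\lceil32\ell\Delta/\varepsilon^2\rceil+1$. By Lemma A.1, the central estimate $V_t$ of $\mathcal O(\log(2T/\delta))$ such means at $x_t$ has error at most $\varepsilon/4$, except with probability $\delta/T$. If $\|V_t\|\le3\varepsilon/4$, return $x_t$. Otherwise set $x_{t+1}=x_t-V_t/(2\ell)$, and continue for at most $T$ rounds.

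Suppose all the estimates are accurate. Then any point returned by this rule is $\varepsilon$-stationary. By smoothness, each step decreases $\Phi$ by at least
$$\frac1{2\ell}\Big(\frac{\|V_t\|^2}2-\frac{\varepsilon\|V_t\|}4\Big)\ge\frac{\varepsilon^2}{32\ell},$$
so the rule is triggered within $T$ rounds. Each call costs at most $C(\ell D\sigma/\rho^2)^q$ queries in expectation. Multiplying by the number of calls gives the stated bound. ∎
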